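# Tolerant certification of local Hamiltonians with Heisenberg scaling in the gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of deciding whether an unknown Hamiltonian is $\varepsilon_1$-close to or $\varepsilon_2$-far from a target in normalized Frobenius norm, given only its forward time evolution. Write $\gamma=\varepsilon_2-\varepsilon_1$ and $\ell=\log(2\varepsilon_2/\gamma)$. We prove three results.

**Local Hamiltonians, arbitrary thresholds.** For $k$-local Hamiltonians, total evolution time $O(8^{k/2}\ell/\gamma)$ suffices for all $\varepsilon_1<\varepsilon_2$ and any number of qubits. For constant $k$ this is optimal up to the factor $\ell$. The algorithm of Bluhm et al. requires $\varepsilon_2/\varepsilon_1\ge 8\cdot3^k$ and takes time $O(81^k/\varepsilon_2)$. For nearby thresholds, the best dimension-free bound was $\widetilde O(1/\gamma^2)$.

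**Dependence on the locality.** At any fixed ratio $\varepsilon_2/\varepsilon_1>1$, time $e^{k+O(k^{1/3})}/\varepsilon_2$ suffices without ancillas. Every algorithm needs time $\Omega(3^{k/2}/(\sqrt k\,\varepsilon_2))$.

**General Hamiltonians.** For Hamiltonians of operator norm at most one on sufficiently many qubits, tolerant certification and tolerant locality testing have complexity $\Theta(\ell/(\varepsilon_2\gamma))$, logarithm included. This improves both the upper and the lower bound of Kale and Kallaugher.

# 1 Introduction

A device never implements its intended Hamiltonian exactly. A useful certification test must therefore accept devices that meet an error specification and reject devices that miss it, even by a small margin.

Bluhm, Caro, Escudero Gutiérrez, Lee, Oufkir, Rouzé and Shin [BCE+26] showed that local Hamiltonians can be certified at the Heisenberg limit without reversing time. Their main theorem distinguishes $\|H-H_0\|_F\le\varepsilon/(8\cdot3^k)$ from $\|H-H_0\|_F\ge\varepsilon$ with failure probability $\delta$ in total evolution time $O(81^k\log(1/\delta)/\varepsilon)$. Already for two-body interactions, the two thresholds are a factor of 72 apart.

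Arbitrary thresholds can be handled by the algorithm of Kale and Kallaugher [KK26], at a cost quadratic in the inverse gap. They can also be handled by learning $H$, at a cost that grows with the number of qubits. This leaves the following question.

*Can local Hamiltonians be certified with Heisenberg scaling in the gap between the thresholds, independently of the system size?*

We show that they can, up to one logarithm of the relative gap.

## 1.1 Results and technical overview

Throughout, $H$ is an unknown and $H_0$ a known traceless $n$-qubit Hamiltonian, and

$$\Delta=H-H_0,\qquad 0\le\varepsilon_1<\varepsilon_2,\qquad \gamma=\varepsilon_2-\varepsilon_1,\qquad \ell=\log(2\varepsilon_2/\gamma).$$

The task of *$(\varepsilon_1,\varepsilon_2)$-certification* is to decide whether $\|\Delta\|_F\le\varepsilon_1$ (CLOSE) or $\|\Delta\|_F\ge\varepsilon_2$ (FAR). An algorithm may apply $e^{-itH}$ for $t\ge0$, interleaved with known operations. Its cost is the sum of the times $t$.

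### 1.1.1 Certification with an arbitrary gap

Our main result is the following (see Theorem 12 for the formal statement).

**Result 1.** If $\Delta$ is $k$-local, then $(\varepsilon_1,\varepsilon_2)$-certification can be performed with total evolution time

$$O\!\left(\frac{8^{k/2}}{\varepsilon_2-\varepsilon_1}\,\log\frac{2\varepsilon_2}{\varepsilon_2-\varepsilon_1}\right).$$

Time $\Omega(1/\gamma)$ is necessary even for one qubit. At the thresholds of [BCE+26] the logarithm is a constant, so Result 1 recovers their evolution-time bound with $81^k$ replaced by $8^{k/2}<2.83^k$.

Estimating $\|\Delta\|_F$ by counting Bell-sampling outcomes is limited by shot noise, which leads to a cost of order $1/\gamma^2$. We measure a frequency instead. Let $\Phi$ be the maximally entangled state, and add a known field $u^{-1}|\Phi\rangle\langle\Phi|$ to $\Delta\otimes I$. For small $u$, the state $\Phi$ is close to an eigenvector of energy

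$$u^{-1}+u\|\Delta\|_F^2+O(u^2),$$

and this energy can be measured at the Heisenberg limit.

Two obstacles remain. First, the field has to dominate $\|\Delta\|_{\rm op}$, which can grow with $n$. We therefore confine the dynamics to the Bell states of Pauli weight at most $k$. By hypercontractivity, the confined operator has norm $O(8^{k/2}\|\Delta\|_F)$.

Second, the higher-order terms bias the estimate. The energy shift is analytic in $u$, so we can remove the bias with a differentiation formula. Its weights decay fast enough that all nodes together cost a single logarithmic factor.

### 1.1.2 The dependence on the locality

We next narrow down the base of the exponential (see Theorems 14 and 17).

**Result 2.** Fix $r\in[0,1)$. For $k$-local Hamiltonians, $(r\varepsilon,\varepsilon)$-certification can be performed without ancillas in total evolution time $e^{k+O(k^{1/3})}/\varepsilon$. For $k\ge2$ and $n>2k^2$, every algorithm needs time $\Omega(3^{k/2}/(\sqrt k\,\varepsilon))$.

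The optimal base thus lies in $[\sqrt3,e]$. Earlier bounds place it in $[\sqrt2,81]$, where the lower end comes from setting $n=k$ in [ELZ26, ACC+26].

The lower bound rests on the following fact. A positive semidefinite perturbation $G$, hidden by random bit flips and given a random strength, takes time $\Omega(2^n/\operatorname{Tr}G)$ to detect. We choose a $k$-local $G$ whose normalized trace is exponentially smaller than its Frobenius norm.

### 1.1.3 Hamiltonians without a locality promise

Our estimator also applies to general Hamiltonians, and there it is optimal up to constants (see Theorems 13 and 18). In *tolerant $k$-locality testing*, the distance to $H_0$ is replaced by the distance to the set of $k$-local Hamiltonians.

**Result 3.** Let $\|H\|_{\rm op},\|H_0\|_{\rm op}\le1$ and $\varepsilon_2\le1/20$, and let $n$ be sufficiently large. The worst-case total evolution time of $(\varepsilon_1,\varepsilon_2)$-certification, and of tolerant $k$-locality testing for fixed $k$, is

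$$\Theta\!\left(\frac{1}{\varepsilon_2(\varepsilon_2-\varepsilon_1)}\,\log\frac{2\varepsilon_2}{\varepsilon_2-\varepsilon_1}\right).$$

The previous bounds for both problems were $\widetilde O(1/\gamma^2)$ and $\Omega(1/(\varepsilon_2\gamma))$ [KK26].

## 1.2 Related work

**Hamiltonian certification.** Gao et al. [GJW+26] achieve time $O(1/\gamma)$ using inverse and controlled evolution. With forward evolution only, Sinha and Tong [ST25] use Bell sampling to test general Hamiltonians against zero in time $O(1/\varepsilon^2)$. The use of hypercontractivity for certification comes from [BCE+26], and our ancilla-free test refines theirs. Shin and Tong [ST26] certify local Hamiltonians with large time steps, at thresholds $\varepsilon/12^k$ and $\varepsilon$.

**Energy shifts and confinement.** The closest algorithmic precedent is the eigenphase engineering of [ST26]. It combines eigenvalue perturbation theory, robust phase estimation and extrapolation to measure quantities linear in $H$. Static control fields are used for learning in [BZMT26]. Kallaugher and Liang [KL25] confine the dynamics to chosen Bell states in order to test locality. We combine these ideas to measure a *second-order* shift, which gives the whole Frobenius norm at once. Our differentiation formula is a smoothed version of M. Riesz's interpolation formula [Rie14].

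**Lower bounds without time reversal.** Following Tang and Wright [TW25], the works [ELZ26, ACC+26] prove the bound $\Omega(\min\{\varepsilon^{-2},2^{n/2}/\varepsilon\})$ for intolerant certification. As in [ACC+26], we analyze random diagonal Hamiltonians one entry at a time. As in [KK26], we pad instances with a known term of norm $\varepsilon_1$. The equivalence between Cauchy disorder and damping goes back to Lloyd [Llo69], and a comparison with a damped trajectory also appears in [Fwd26]. The polynomial behind the base $\sqrt3$ is the usual near-extremizer of Bonami's inequality. See [OD14, Chapter 9] and [IX26] for the related $L_1$–$L_2$ comparison on the Boolean cube.

## 1.3 Discussion and open problems

**The logarithm at constant locality.** The hard instances for Result 3 are not local. We do not know whether the factor $\ell$ in Result 1 is needed when $k$ is constant.

**The base of the exponential.** We have not closed the gap between $\sqrt3$ and $e$.

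**Weaker control.** The algorithm of Result 1 uses $n+1$ ancilla qubits and fast entangling controls. Can the same scaling be reached without ancillas, or with the large time steps of [ST26]?

# 2 Preliminaries

Let $d=2^n$ and $\tau=\operatorname{Tr}/d$. We write $\|L\|_p=\tau(|L|^p)^{1/p}$ and $\|L\|_F=\|L\|_2$. If $L=\sum_PL_PP$ is the Pauli expansion, then $\|L\|_F^2=\sum_P|L_P|^2$. The matrix $L$ is $k$-local if $L_P=0$ for every string $P$ of weight greater than $k$.

Let $|\Phi\rangle=d^{-1/2}\sum_x|x\rangle|x\rangle$ and $|L\rangle=(L\otimes I)|\Phi\rangle$. Then $\langle L|L'\rangle=\tau(L^\dagger L')$, and the vectors $|P\rangle$ form the Bell basis. Failure probabilities satisfy $0<\delta\le1/3$. We often use that $\varepsilon_2\gamma\le\varepsilon_2^2-\varepsilon_1^2\le2\varepsilon_2\gamma$.

## 2.1 Access via dynamics

We use the model of [BCE+26], which allows neither inverse nor controlled evolution. A bound $C_{\rm op}\ge\|H\|_{\rm op},\|H_0\|_{\rm op}$ is known.

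If $K_1,\dots,K_j$ are Hermitian and their operator norms sum to at most $\Lambda$, the Trotter bound [CST+21] gives

$$\Big\|\big(e^{-itK_1/m}\cdots e^{-itK_j/m}\big)^m-e^{-it(K_1+\dots+K_j)}\Big\|_{\rm op}\le\frac{\Lambda^2t^2}{m}.\tag{1}$$

Increasing $m$ does not change the total evolution time. Trotter errors and state-preparation and measurement (SPAM) errors both enter our analysis as additive changes to the outcome probabilities of an experiment.

## 2.2 Hypercontractivity

**Lemma 4** (Quantum Bonami lemma [Bon70, MO10]). If $L$ is Hermitian and $k$-local and $p\ge2$, then $\|L\|_p\le(p-1)^{k/2}\|L\|_2$.

## 2.3 Two measurement primitives

The first primitive is robust phase estimation [KLY15].

**Lemma 5.** Let $|\theta|\le\Theta$ and $0<\sigma\le\Theta$. Suppose that for each $t>0$ we can sample, at cost $t$, $\pm1$-valued variables with means $x_t$ and $y_t$ such that $|x_t+iy_t-e^{i\theta t}|\le1/4$. Then a non-adaptive procedure estimates $\theta$ to within $\sigma$, with probability at least $1-\delta$, at cost $O(\log(1/\delta)/\sigma)$.

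*Proof.* Let $J=\lceil\log_2(\Theta/\sigma)\rceil$ and $t_j=2^j/\Theta$ for $0\le j\le J$. Take $O(\log(1/\delta)+J-j)$ samples at time $t_j$. By Hoeffding's inequality, the empirical value of $x_{t_j}+iy_{t_j}$ is within $1/2$ of $e^{i\theta t_j}$, except with probability $\delta2^{j-J-1}$.

This determines $\theta t_j$ modulo $2\pi$ to within $\pi/6$. The previous round, or the prior bound if $j=0$, determines $\theta t_j$ to within $\pi/3$, which resolves the ambiguity. The final error is at most $1/t_J\le\sigma$. The costs sum to $O(t_J\log(1/\delta))$, and $t_J\le2/\sigma$. ∎

The second primitive is a survival test at a random time.

**Lemma 6.** Let $A$ be Hermitian with $\langle\Phi|A|\Phi\rangle=0$, and let $V=\|A\Phi\|^2$. Let $F$ be the difference of two independent outcomes of measuring $A$ in the state $\Phi$. If $t$ is exponentially distributed with mean $1/b$, then $\mathbb EF^2=2V$ and

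$$q:=1-\mathbb E_t|\langle\Phi|e^{-itA}|\Phi\rangle|^2=\mathbb E\,\frac{F^2}{b^2+F^2}\le\frac{2V}{b^2}.$$

*Proof.* Each outcome has mean zero and variance $V$. We have $|\langle\Phi|e^{-itA}|\Phi\rangle|^2=\mathbb E_F\cos(Ft)$ and $\mathbb E_t\cos(Ft)=b^2/(b^2+F^2)$. ∎

When we run $N$ such tests, we draw the times first and abort if their sum exceeds $2N/b$. This happens with probability $e^{-\Omega(N)}$, and it makes all our time bounds hold in the worst case.

# 3 Tolerant certification from dynamics

Fix a known set $S$ of non-identity Pauli strings. Let $\Pi$ be the projector onto the span of $\Phi$ and $\{|P\rangle:P\in S\}$. Define

$$A=\Pi(\Delta\otimes I)\Pi,\qquad V=\sum_{P\in S}\Delta_P^2 .$$

Then $\langle\Phi|A|\Phi\rangle=\tau(\Delta)=0$ and $\|A\Phi\|^2=V$. Our goal is to estimate $V$.

## 3.1 Confining the dynamics

For the known reflection $R=2\Pi-I$ we have

$$\tfrac12(\Delta\otimes I)+\tfrac12R(\Delta\otimes I)R=A+(I-\Pi)(\Delta\otimes I)(I-\Pi).\tag{2}$$

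The left side is the sum of $\frac12H\otimes I$, its conjugate by $R$, and known terms. By (1), we can therefore simulate $e^{-itA}$ on the range of $\Pi$, to any accuracy, with forward evolution time exactly $t$. The same holds after adding a known Hamiltonian that preserves this range, possibly acting on further qubits.

**Lemma 7.** If $\Delta$ is $k$-local and $S$ consists of all strings of weight $1,\dots,k$, then $V=\|\Delta\|_F^2$ and $\|A\|_{\rm op}\le2\cdot8^{k/2}\sqrt V$.

*Proof.* The first claim is Parseval's identity. A unit vector in the range of $\Pi$ has the form $|L\rangle$ with $L$ $k$-local and $\|L\|_2=1$. Write $L=L_1+iL_2$ with $L_1,L_2$ Hermitian and $k$-local. Since $\|L_1\|_2^2+\|L_2\|_2^2=1$, Lemma 4 gives $\|L\|_3\le\sqrt2\cdot2^{k/2}$. For two such vectors, Hölder's inequality and Lemma 4 give

$$|\langle L|A|L'\rangle|=|\tau(L^\dagger\Delta L')|\le\|L\|_3\|\Delta\|_3\|L'\|_3\le2\cdot8^{k/2}\|\Delta\|_F.\qquad∎$$

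## 3.2 The Frobenius norm as an energy shift

**Lemma 8.** Suppose $\|A\|_{\rm op}\le B$. There is a holomorphic function $g$ on the disc $|u|<1/(4B)$, real for real $u$, with $g(0)=V$ and $|g|\le2V$, that has the following property. For real $u\ne0$ in this disc and all real $t$,

$$\Big\|e^{-it(A+u^{-1}|\Phi\rangle\langle\Phi|)}\Phi-e^{-itE(u)}\Phi\Big\|\le4B|u|,\qquad\text{where } E(u)=u^{-1}+ug(u).$$

*Proof.* Let $v=A\Phi$, which is orthogonal to $\Phi$. Let $M$ be the compression of $A$ to $\Phi^\perp$. Then $\|M\|_{\rm op}\le B$ and $V\le B^2$. For $|z|\le2V$ define

$$\mathcal T_u(z)=\langle v|(1+u^2z-uM)^{-1}|v\rangle .$$

Since $\|u^2z-uM\|_{\rm op}\le\frac18+\frac14$, the inverse has norm at most $8/5$. Hence

$$|\mathcal T_u(z)|\le\tfrac85V,\qquad|\mathcal T_u'(z)|\le(\tfrac85)^2|u|^2V\le\tfrac4{25}.$$

So $\mathcal T_u$ is a contraction of the disc $|z|\le2V$. Its iterates from $0$ are holomorphic in $u$, are real for real $u$, and converge uniformly. Their limit $g(u)$ is the fixed point, and $g(0)=V$.

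For real $u\neq0$ put

$$\xi=(E(u)-M)^{-1}v=u\,(1+u^2g(u)-uM)^{-1}v.$$

Then $\langle v|\xi\rangle=ug(u)$ and $\|\xi\|\le\frac85B|u|$. Therefore

$$(A+u^{-1}|\Phi\rangle\langle\Phi|)(\Phi+\xi)=(u^{-1}+\langle v|\xi\rangle)\Phi+v+M\xi=E(u)(\Phi+\xi).$$

The norm in the statement is thus at most $2\|\xi\|\le4B|u|$. ∎

To observe the shift, add a probe qubit and evolve $|+\rangle|\Phi\rangle$ for time $t$ under

$$I\otimes A+u^{-1}Z\otimes|\Phi\rangle\langle\Phi|.$$

Only the known field depends on the probe, so no controlled evolution under $H$ is needed. Define

$$f(u)=u\,\big(g(u)+g(-u)\big),\qquad\text{so that}\qquad E(u)-E(-u)=2/u+f(u).$$

The function $f$ is odd and holomorphic, and

$$f'(0)=2V,\qquad|f(u)|\le4V|u|.\tag{3}$$

Undo the known probe rotation by the angle $2t/u$. By Lemma 8, the resulting state is within $4B|u|$ of $2^{-1/2}(|0\rangle+e^{itf(u)}|1\rangle)|\Phi\rangle$, up to a global phase. As $\|X+iY\|_{\rm op}=2$, the probe satisfies

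$$\big|\langle X\rangle+i\langle Y\rangle-e^{itf(u)}\big|\le16B|u|\le\tfrac18\qquad\text{for }0<|u|\le a:=\frac1{128B}.\tag{4}$$

Lemma 5 therefore applies to $\theta=f(u)$, with room for a small constant Trotter and SPAM error.

## 3.3 Removing the higher-order terms

**Lemma 9.** There are real numbers $c_1,c_2,\dots$ with $|c_j|\le21/j^4$ such that the following holds. Let $\varphi$ be odd, $2\pi$-periodic, holomorphic near the strip $|\operatorname{Im}\vartheta|\le1$, and bounded by $K$ on that strip. Then for every integer $D\ge1$,

$$\Big|\varphi'(0)-D\sum_{j\ge1}c_j\,\varphi(j/D)\Big|\le7Ke^{-D/2}.$$

*Proof.* Convolve the triangle wave $\arcsin(\sin y)$ twice with the uniform density on $[-\frac14,\frac14]$, and call the result $W$. It is odd and 1-Lipschitz, so $|W(y)|\le|y|$. Since $1+\frac12<\frac\pi2$, we have $W(y)=y$ for $|y|\le1$. Its Fourier series is $W(y)=\sum_jc_j\sin(jy)$ with

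$$c_j=\frac{4\sin(j\pi/2)}{\pi j^2}\left(\frac{\sin(j/4)}{j/4}\right)^2,\qquad|c_j|\le\frac{64}{\pi j^4}.$$

Write $\varphi(\vartheta)=\sum_{m\ge1}b_m\sin(m\vartheta)$. Shifting the contour of integration gives $|b_m|\le2Ke^{-m}$. The quantity to be bounded equals

$$\Big|\sum_mb_m\big(m-DW(m/D)\big)\Big|\le4K\sum_{m>D}me^{-m}\le4K\sum_{m>D}e^{-m/2}\le7Ke^{-D/2}.\qquad∎$$

**Lemma 10.** Suppose that bounds $\|A\|_{\rm op}\le B$ and $V\le V_0$ are known, and let $0<\eta<1$. A non-adaptive procedure estimates $V$ to within $\eta V_0$, with probability at least $1-\delta$, in total evolution time

$$O\!\left(\frac{B}{\eta V_0}\log\frac2\eta\,\log\frac1\delta\right).$$

*Proof.* With $a$ as in (4), set

$$D=\lceil2\ln(56/\eta)\rceil,\qquad\sigma=\frac{\eta aV_0}{35D},\qquad u_j=a\sin(j/D).$$

For each $j\ge1$ we obtain a number $\hat f_j$ with $|\hat f_j-f(u_j)|\le j^2\sigma$, as follows.

- If $4V_0|u_j|\le j^2\sigma$, take $\hat f_j=0$. This is valid by (3), and it covers all but finitely many $j$.
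- Otherwise use (4) and Lemma 5, with $\Theta=4V_0|u_j|$, accuracy $j^2\sigma$ and failure probability $\delta/(2j^2)$.

The failure probabilities sum to less than $\delta$. Output

$$\hat V=\frac D{2a}\sum_jc_j\hat f_j .$$

Apply Lemma 9 to $\varphi(\vartheta)=f(a\sin\vartheta)$. On the strip we have $|\sin\vartheta|<2$, so (3) allows $K=8aV_0$. Also $\varphi'(0)=2aV$ and $\sum_jj^2|c_j|\le35$. Hence

$$|\hat V-V|\le28V_0e^{-D/2}+\frac{35D\sigma}{2a}\le\eta V_0 .$$

The total evolution time is

$$\sum_jO\!\left(\frac{\log(2j^2/\delta)}{j^2\sigma}\right)=O\!\left(\frac{\log(1/\delta)}\sigma\right),$$

which is the claimed bound. ∎

## 3.4 The certification algorithm

In the FAR case $V$ has no useful upper bound, so we begin with a coarse test. The algorithm takes a parameter $B\ge\varepsilon_2$ satisfying

$$\|A\|_{\rm op}\le B\max\{1,\sqrt V/\varepsilon_2\}.\tag{5}$$

**Algorithm 1.**

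1. Repeat the following $N=O(B^2\varepsilon_2^{-2}\log(1/\delta))$ times. Evolve $\Phi$ under $A$ for an exponentially distributed time of mean $1/(8B)$, and measure whether the state is still $\Phi$. Output FAR if the fraction of negative answers exceeds $\varepsilon_2^2/(16B^2)$.
2. Otherwise run Lemma 10 with norm bound $2B$, $V_0=4\varepsilon_2^2$ and $\eta=\gamma/(12\varepsilon_2)$.
3. Output CLOSE if $\hat V\le(\varepsilon_1^2+\varepsilon_2^2)/2$, and FAR otherwise.

**Proposition 11.** Under (5), Algorithm 1 distinguishes $\sqrt V\le\varepsilon_1$ from $\sqrt V\ge\varepsilon_2$ with probability at least $1-\delta$. Its total evolution time is $O(B\ell\log(1/\delta)/(\varepsilon_2\gamma))$. It tolerates an error of $\Omega(\varepsilon_2^2/B^2)$ in each experiment.

*Proof.* Apply Lemma 6 with $b=8B$. If $V\le\varepsilon_2^2$, then $q\le\varepsilon_2^2/(32B^2)$. If $V\ge4\varepsilon_2^2$, then (5) gives $F^2\le4B^2V/\varepsilon_2^2$, and so

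$$q\ge\frac{2V}{64B^2+4B^2V/\varepsilon_2^2}\ge\frac{\varepsilon_2^2}{10B^2}.$$

By the Chernoff bound, Step 1 passes in the first case and outputs FAR in the second, except with probability $\delta/2$. This remains true if outcome probabilities are perturbed by a small constant times $\varepsilon_2^2/B^2$.

If $V\le4\varepsilon_2^2$, then $\|A\|_{\rm op}\le2B$, so the hypotheses of Step 2 hold. With probability at least $1-\delta/2$ we get

$$|\hat V-V|\le\varepsilon_2\gamma/3<(\varepsilon_2^2-\varepsilon_1^2)/2,$$

and Step 3 is correct. For $\varepsilon_2^2\le V\le4\varepsilon_2^2$, an early output of FAR is also correct. This covers all cases.

Step 1 takes time $O(B\varepsilon_2^{-2}\log(1/\delta))$. Step 2 is non-adaptive, so it takes time $O(B\ell\log(1/\delta)/(\varepsilon_2\gamma))$ whether or not its hypotheses hold. ∎

**Theorem 12** (Tolerant certification of $k$-local Hamiltonians). Let $H$ and $H_0$ be traceless $n$-qubit Hamiltonians such that $H-H_0$ is $k$-local. For all $0\le\varepsilon_1<\varepsilon_2$, there is an algorithm that decides, with probability at least $1-\delta$, whether $\|H-H_0\|_F\le\varepsilon_1$ or $\|H-H_0\|_F\ge\varepsilon_2$. It uses total forward evolution time

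$$O\!\left(\frac{8^{k/2}}{\varepsilon_2-\varepsilon_1}\,\log\frac{2\varepsilon_2}{\varepsilon_2-\varepsilon_1}\,\log\frac1\delta\right),$$

where the implied constant is absolute. It uses $n+1$ ancilla qubits, tolerates SPAM error $\Omega(8^{-k})$, and makes $\operatorname{poly}(2^k,C_{\rm op}/\gamma,\log(1/\delta))$ queries.

*Proof.* Take $S$ as in Lemma 7. Then (5) holds with $B=2\cdot8^{k/2}\varepsilon_2$. Proposition 11 gives correctness, the time bound and the SPAM tolerance.

For the query count we may assume $\varepsilon_2\le2C_{\rm op}$, since otherwise FAR cannot occur. Every node measured in Lemma 10 satisfies $j^2/|u_j|<4V_0/\sigma$, and every experiment there has duration $O(1/\sigma)$. So the number of experiments and the product $\Lambda t$ in (1) are polynomial in the stated parameters. The same is true in Step 1. It suffices to make the Trotter error a small constant times $8^{-k}$. ∎

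**Theorem 13** (General Hamiltonians). Let $\|H\|_{\rm op},\|H_0\|_{\rm op}\le1$. Then $(\varepsilon_1,\varepsilon_2)$-certification and tolerant $k$-locality testing can be performed, with probability at least $1-\delta$, in total evolution time $O(\ell\log(1/\delta)/(\varepsilon_2\gamma))$.

*Proof.* We may assume $\varepsilon_2\le2$, and then (5) holds with $B=2$. For certification, let $S$ contain all non-identity strings. For locality testing, let $H_0=0$ and let $S$ contain the strings of weight greater than $k$. In each case $\sqrt V$ is the distance being tested, so Proposition 11 applies. ∎

## 3.5 A fixed ratio without ancillas

**Theorem 14.** Fix $r\in[0,1)$, and let $\rho=e^k\big(4/(1-r^2)\big)^{k^{1/3}}$. If $\Delta$ is $k$-local, then $(r\varepsilon,\varepsilon)$-certification can be performed without ancillas, with probability at least $1-\delta$, in total evolution time $O_r(\rho\log(1/\delta)/\varepsilon)$. The algorithm makes $O_r(\rho^2\log(1/\delta))$ experiments and tolerates SPAM error $\Omega_r(\rho^{-2})$.

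*Proof.* Apply Lemma 6 to the unconfined operator $\Delta\otimes I$, with $b=\sqrt2\,\varepsilon\rho$. If $\|\Delta\|_F\le r\varepsilon$, then $q\le r^2/\rho^2$.

Now suppose $\|\Delta\|_F=\varepsilon$. The variable $F$ is a uniformly random eigenvalue of the $k$-local operator $\Delta\otimes I-I\otimes\Delta$. Put $s=k^{-1/3}\le1$. The inequality $\ln(1+s)\le s-s^2/2+s^3/3$ gives $(1+s/2)\ln(1+s)\le s+s^3/4$. So Lemma 4 yields

$$\mathbb E|F/b|^{2+s}\le e^{ks+1/4}\rho^{-2-s}\le\frac{1-r^2}{2\rho^2}.$$

Since $x^2/(1+x^2)\ge x^2-|x|^{2+s}$, we obtain $q\ge(1+r^2)/(2\rho^2)$. Scaling $\Delta$ up only increases $q$, so this bound holds whenever $\|\Delta\|_F\ge\varepsilon$.

To estimate $q$ without ancillas, prepare a uniformly random stabilizer state $\psi$. Apply $U=e^{-it\Delta}$ using (1), and test whether the state is still $\psi$. Stabilizer states form a 2-design, so

$$\mathbb E_\psi|\langle\psi|U|\psi\rangle|^2=\frac{1+d|\tau(U)|^2}{d+1}.$$

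As $\tau(U)=\langle\Phi|U\otimes I|\Phi\rangle$, a negative answer has probability $qd/(d+1)$. By the Chernoff bound, $N=O_r(\rho^2\log(1/\delta))$ experiments separate the two cases, even with errors of a small multiple of $(1-r^2)\rho^{-2}$. The total time is at most $2N/b$. ∎

# 4 Lower bounds

We allow arbitrary ancillas, quantum memory and adaptively chosen durations. A protocol is a finite tree. Each node applies $e^{-itH}$ for some $t\ge0$ and then a known quantum instrument, whose outcome selects a child. The durations along every path sum to at most $T$. Our bounds on acceptance probabilities extend to random mixtures of such trees by convexity. We require success probability $2/3$ and take $H_0=0$.

After purification, each leaf carries an unnormalized vector. Let $\Psi(H)$ be the direct sum of these vectors. It is a unit vector for every Hermitian $H$, whether or not $H$ satisfies the promise. The acceptance probability is $p(H)=\|\Pi_{\rm acc}\Psi(H)\|^2$ for a fixed projector $\Pi_{\rm acc}$. It satisfies

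$$p(H+cI)=p(H)\quad(c\in\mathbb R),\qquad|p(H)-p(H')|\le\|\Psi(H)-\Psi(H')\|.$$

All Hamiltonians below are diagonal. If $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, then every coordinate of $\Psi(H)$ is a finite linear combination of functions

$$\exp\Big(-i\sum_xt_x\lambda_x\Big)\qquad\text{with all }t_x\ge0.\tag{6}$$

Finally, let $\psi_y(t)$ be the unnormalized state at time $t$ of the query at node $y$, whose duration is $t_y$. Define

$$Q_H(G)=\sum_y\int_0^{t_y}\langle\psi_y(t)|G|\psi_y(t)\rangle\,dt .$$

This is a positive linear functional of $G$, and $Q_H(I)\le T$.

## 4.1 Positive perturbations

**Lemma 15.** Let $H$ and $G_1,\dots,G_m$ be real diagonal matrices with $G_j\succeq0$, and put $G=\sum_jG_j$. Let $s_1,\dots,s_m$ be independent, each with the Cauchy density $1/(\pi(1+s^2))$. Then

$$\mathbb E\,\Big\|\Psi\Big(H+\sum_js_jG_j\Big)-\Psi(H)\Big\|^2\le2Q_H(G).$$

*Proof.* For $t\ge0$ we have $\mathbb Ee^{-is_jt}=e^{-t}$. By (6), the mean of $\Psi(H+\sum_js_jG_j)$ is therefore the vector $\widetilde\Psi$ obtained by running the tree with the damped generator $H-iG$. Writing $\Psi=\Psi(H)$, the left side equals $2-2\operatorname{Re}\langle\Psi|\widetilde\Psi\rangle$.

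Let $\psi$ and $\chi$ be the undamped and damped states during a query. Since $G\succeq0$,

$$\frac d{dt}\|2\psi-\chi\|^2=4\operatorname{Re}\langle\psi|G|\chi\rangle-2\langle\chi|G|\chi\rangle\le2\langle\psi|G|\psi\rangle .$$

Instruments preserve the sum of squared norms over their outcomes. Hence $\|2\Psi-\widetilde\Psi\|^2\le1+2Q_H(G)$. The claim follows from the identity

$$\|2\Psi-\widetilde\Psi\|^2=1+\|\Psi-\widetilde\Psi\|^2+\big(2-2\operatorname{Re}\langle\Psi|\widetilde\Psi\rangle\big).\qquad∎$$

From now on write $\Gamma=\varepsilon_2^2-\varepsilon_1^2$.

**Lemma 16.** Let $G\succeq0$ be diagonal, act on the first $n-1$ qubits, and satisfy $\|G-\tau(G)I\|_F^2\ge\Gamma$. For $x\in\{0,1\}^{n-1}$ let $G_x=X^xGX^x$. Suppose a protocol performs $(\varepsilon_1,\varepsilon_2)$-certification correctly on $\varepsilon_1Z_n$ and on all Hamiltonians

$$\varepsilon_1Z_n+s\,(G_x-\tau(G)I),\qquad1\le|s|\le2.$$

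Then $T\ge1/(90\,\tau(G))$.

*Proof.* The first Hamiltonian is CLOSE and the others are FAR. Draw $x$ uniformly and $s$ from the Cauchy distribution. Then $\mathbb E_xG_x=\tau(G)I$ and $\Pr[1\le|s|\le2]>1/5$. By Lemma 15,

$$\tfrac15\cdot\tfrac19\le\mathbb E\,\big|p(\varepsilon_1Z_n+sG_x)-p(\varepsilon_1Z_n)\big|^2\le2\tau(G)T.\qquad∎$$

## 4.2 Local Hamiltonians

**Theorem 17.** Let $k\ge2$ and $n>2k^2$. Suppose $C_{\rm op}\ge C_k\varepsilon_2$ for a suitable $C_k$ depending only on $k$. Then $(\varepsilon_1,\varepsilon_2)$-certification of $k$-local Hamiltonians requires

$$T=\Omega\!\left(\frac1{\varepsilon_2-\varepsilon_1}+\frac{3^{k/2}}{\sqrt{k\,(\varepsilon_2^2-\varepsilon_1^2)}}\right).$$

*Proof.* For the first term, apply Lemma 15 with $H=\varepsilon_1Z_n$ and $G=\gamma(I+Z_n)$. The event $1\le s\le2$ has probability greater than $1/10$. On this event $H+sG$ is FAR once its trace is removed. Hence $1/90\le4\gamma T$.

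For the second term, let $m=\lfloor k/2\rfloor$ and $n_0=8m^2<n$. Define

$$J=\binom{n_0}m^{-1/2}\sum_{U\subseteq[n_0],\ |U|=m}Z_U .$$

Then $J^2$ is positive semidefinite and $k$-local, and $\tau(J^2)=1$. There are $\binom{n_0}m\binom mj\binom{n_0-m}j$ pairs $(U,U')$ with $|U\triangle U'|=2j$. They are spread evenly over the $\binom{n_0}{2j}$ possible symmetric differences. Therefore

$$\|J^2-I\|_F^2=\sum_{j=1}^m\binom mj^2\frac{\binom{n_0-m}j^2}{\binom{n_0}{2j}}\ge\sum_{j=1}^m\binom mj^2\binom{2j}j\Big(1-\frac{2m}{n_0}\Big)^{2j}\ge\frac{\Sigma_m-1}2,$$

where $\Sigma_m=\sum_{j=0}^m\binom mj^2\binom{2j}j\ge3$.

By Vandermonde's identity, $\Sigma_m=\sum_{a+b+c=m}\binom m{a,b,c}^2$. Thus $9^{-m}\Sigma_m$ is the collision probability of the trinomial distribution with $m$ trials and equal probabilities. By Chebyshev's inequality, this distribution gives mass at least $5/9$ to the set where $|a-m/3|\le\sqrt m$ and $|b-m/3|\le\sqrt m$. That set has at most $9m$ points, so Cauchy–Schwarz gives $\Sigma_m\ge9^m/(30m)$. Consequently

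$$\|J^2-I\|_F^2\ge\Sigma_m/3\ge9^m/(90m).$$

Now apply Lemma 16 to $G=\sqrt\Gamma\,J^2/\|J^2-I\|_F$, which has $\tau(G)\le3^{-m}\sqrt{90m\Gamma}$. All instances on which we used correctness have operator norm at most $C_k\varepsilon_2$. ∎

## 4.3 General Hamiltonians

**Theorem 18.** Let $\varepsilon_2\le1/10$ and let $n$ be sufficiently large in terms of $\varepsilon_1$ and $\varepsilon_2$. Then $(\varepsilon_1,\varepsilon_2)$-certification of Hamiltonians with $\|H\|_{\rm op}\le1$ requires $T=\Omega(\ell/(\varepsilon_2\gamma))$. For $\varepsilon_2\le1/20$, fixed $k$ and large $n$, the same bound holds for tolerant $k$-locality testing.

*Proof.* We treat certification first. After rescaling by two, the promise is $\|H\|_{\rm op}\le2$, and $\varepsilon_2\le1/5$. Put $\alpha=\frac32(\varepsilon_1^2+\varepsilon_2^2)\le3/25$. We must show that $T=\Omega(\ell/\Gamma)$.

If $\alpha<36\Gamma$, then $\ell=O(1)$. Let $G$ be one half of a diagonal projector of normalized trace $6\Gamma+o(1)$, where $o(1)$ refers to $n\to\infty$. Since $6\Gamma\le6/25$, we have $\|G-\tau(G)I\|_F^2\ge\Gamma$ for large $n$. Lemma 16 then gives $T=\Omega(1/\Gamma)$.

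Assume now that $\alpha\ge36\Gamma$. Let $D$ be the largest odd integer with $9^D\le\alpha/(4\Gamma)$, and put $\beta=2\Gamma/D$. Then

$$D=\Omega(\ell),\qquad9^D\beta\le\alpha/2,\qquad3^D\beta\le\alpha/4.\tag{7}$$

It suffices to prove $T=\Omega(1/\beta)$.

*Step 1: the hard distributions.* For $\lambda$ in the lower half-plane, let $\zeta(\lambda)$ be the solution of $\lambda=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. This function is holomorphic and extends continuously to the real line. It satisfies $|\zeta|\le\min\{1,1/|\lambda|\}$. It is real for real $|\lambda|\ge1$, and $\zeta(\cos\vartheta)=e^{i\vartheta}$ for $\vartheta\in[0,\pi]$.

Let $C$ be the Chebyshev polynomial of degree $D$, with its sign chosen so that $C'(0)=D$. It is odd, bounded by $1$ on $[-1,1]$, and bounded by $3^D$ on the unit disc. Define

$$\kappa(\lambda)=-i\beta\,\zeta(\lambda)^2\,C(\zeta(\lambda)),\qquad h=\operatorname{Re}\kappa\ \text{ on }\mathbb R.$$

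Since $\kappa=O(|\lambda|^{-2})$ in the lower half-plane, Cauchy's theorem gives

$$\int_{\mathbb R}\kappa(\lambda)e^{-it\lambda}\,d\lambda=0\qquad\text{for all }t\ge0.\tag{8}$$

The function $h$ vanishes outside $[-1,1]$, and $|h|\le\alpha/4$ by (7). Moreover, $h(\cos\vartheta)$ equals $\beta D\sin3\vartheta$ plus sines of higher frequency. Substituting $\lambda=\cos\vartheta$ and using $\cos^2\vartheta\sin\vartheta=\frac14(\sin\vartheta+\sin3\vartheta)$, we find

$$\int h\,d\lambda=\int\lambda h\,d\lambda=0,\qquad\int\lambda^2h\,d\lambda=\frac{\pi\beta D}8=\frac\pi4\Gamma .$$

For $\theta\in[-1,1]$ define the probability measure

$$\nu_\theta=(1-\alpha)\delta_0+\Big(\frac\alpha2\mathbf 1_{[-1,1]}+\theta h\Big)d\lambda .$$

It has mean zero and variance $\frac12(\varepsilon_1^2+\varepsilon_2^2)+\frac\pi4\theta\Gamma$. This is below $\varepsilon_1^2$ at $\theta=-1$ and above $\varepsilon_2^2$ at $\theta=1$.

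Write $p(\nu)$ for the average acceptance probability when the diagonal entries of $H$ are drawn independently from $\nu$. Under $\nu_{\pm1}$, removing the trace of $H$ leaves a Hamiltonian of operator norm at most $2$. By the law of large numbers, a correct protocol satisfies, for large $n$,

$$|p(\nu_1)-p(\nu_{-1})|\ge1/4.\tag{9}$$

*Step 2: adding a Cauchy tail.* Obtain $\mu_\theta$ from $\nu_\theta$ by moving mass $\beta$ from the atom at zero to the Cauchy distribution. Equivalently, each zero entry is independently replaced by a Cauchy variable with probability $\beta/(1-\alpha)\le2\beta$.

Apply Lemma 15 to the projectors $|x\rangle\langle x|$ of the replaced entries. Conditioned on the original $H$, their expected sum is at most $2\beta I$. Therefore

$$|p(\mu_\theta)-p(\nu_\theta)|\le2\sqrt{\beta T}.\tag{10}$$

We have $\mu_\theta(\{0\})\ge1/2$. Let $\varrho$ be the density of the continuous part of $\mu_\theta$.

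- On $[-1,1]$, we have $\varrho\ge\alpha/4$ and $|\kappa|\le3^D\beta$.
- Outside $[-1,1]$, we have $\varrho=\beta/(\pi(1+\lambda^2))$ and $|\kappa|\le2\beta/(1+\lambda^2)$.

Together with (7), these bounds show that $\kappa/\varrho$ is bounded and that

$$\frac{|\kappa(\lambda)|^2}{\varrho(\lambda)}\le\frac{4\pi\beta}{1+\lambda^2}\qquad\text{for all real }\lambda.\tag{11}$$

*Step 3: differentiating in $\theta$.* Fix $\theta$. Let $\mathcal H\subseteq L^2(\mu_\theta)$ be the closed span of the functions $e^{-it\lambda}$ with $t\ge0$. Set $w=\bar\kappa/\varrho$ away from zero and $w(0)=0$. Let $\mathcal D$ be multiplication by $w$, compressed to $\mathcal H$. Equation (8) says that $\mathcal D1=0$.

By (6), both $\Psi$ and $\Pi_{\rm acc}\Psi$ are vector-valued elements of $\mathcal H^{\otimes d}$, of norm at most one. Let $\mathcal D_x$ denote $\mathcal D$ acting on the $x$-th factor. Differentiating the product measure gives

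$$\frac{d}{d\theta}p(\mu_\theta)=\sum_x\mathbb E\big[\operatorname{Re}w(\lambda_x)\,\|\Pi_{\rm acc}\Psi(H)\|^2\big]=\operatorname{Re}\Big\langle\Pi_{\rm acc}\Psi,\sum_x\mathcal D_x\Psi\Big\rangle.\tag{12}$$

The vectors $\mathcal D_x\Psi$ are mutually orthogonal. Indeed, for $x\ne y$ the operators act on different factors, so $\mathcal D_x^*\mathcal D_y$ is the compression of multiplication by $\overline{w(\lambda_x)}\,w(\lambda_y)$. Since $\|\Psi(H)\|=1$ for every $H$, equation (8) with $t=0$ gives

$$\langle\mathcal D_x\Psi,\mathcal D_y\Psi\rangle=\mathbb E\big[\overline{w(\lambda_x)}\,w(\lambda_y)\big]=\Big|\int\kappa\,d\lambda\Big|^2=0.$$

Let $\Psi^{(x)}$ be $\Psi$ with $\lambda_x$ set to zero. It does not depend on $\lambda_x$, so $\mathcal D_x\Psi^{(x)}=0$. Using (11), then Lemma 15, and then $\mu_\theta(\{0\})\ge1/2$, we get

$$\begin{aligned}\|\mathcal D_x\Psi\|^2&\le\mathbb E_{(\lambda_y)_{y\ne x}}\int\frac{|\kappa(\lambda_x)|^2}{\varrho(\lambda_x)}\,\|\Psi-\Psi^{(x)}\|^2\,d\lambda_x\\&\le8\pi^2\beta\;\mathbb E\big[Q_H(|x\rangle\langle x|)\ \big|\ \lambda_x=0\big]\\&\le16\pi^2\beta\;\mathbb E\,Q_H(|x\rangle\langle x|).\end{aligned}$$

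The sum of these bounds over $x$ is at most $16\pi^2\beta T$. By orthogonality and (12),

$$\Big|\frac d{d\theta}p(\mu_\theta)\Big|\le4\pi\sqrt{\beta T}.$$

Integrating over $\theta\in[-1,1]$ and using (9) and (10), we obtain $1/4\le(8\pi+4)\sqrt{\beta T}$. Hence $T=\Omega(1/\beta)$, which proves the claim for certification.

*Step 4: locality testing.* Return to the original normalization, and conjugate a traceless $H$ by a uniformly random Clifford unitary. This sends each non-identity Pauli string to a uniformly random one, up to sign. For fixed $k$, the expected squared norm of the $k$-local part therefore tends to zero as $n\to\infty$.

The distance of the conjugated Hamiltonian from the $k$-local ones is thus always at most $\|H\|_F$. If $\|H\|_F\ge\varepsilon_2+\gamma$, it is at least $\varepsilon_2$ with probability $1-o(1)$. So a constant number of runs of a tolerant locality tester performs $(\varepsilon_1,\varepsilon_2+\gamma)$-certification against zero. Since $\varepsilon_2+\gamma\le2\varepsilon_2\le1/10$, the certification bound applies, and it has the same order. ∎
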